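# A Sharp Ceiling on Variance Reduction for Transformed Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson control variates for a Metropolis–Hastings chain are usually computed from the one candidate that each step already evaluates. In the latent space of an exact transport map they can remove all the variance. We ask how much they can remove when the map has a large Fisher divergence $\mathcal F$, as happens when small errors accumulate over many coordinates. For the gradient-free transformed sampler the answer is a universal constant. Assume a log-Sobolev inequality, a Hessian bound and a non-vanishing acceptance rate. Then, as $\mathcal F\to\infty$, no dictionary improves on the optimally tuned ergodic average by a factor above $3.05$, even if it contains the exact Poisson solution. For typical posterior means the ceiling is $2.63$, and it is reached at acceptance rate $0.613$ instead of $0.234$. Both constants are attained. We also find the limiting variance for a given dictionary, and show that one more target evaluation, at a mirror image of the candidate, removes the ceiling for such means without gradients of the target.

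## 1 INTRODUCTION

The error of a Markov chain average of a centered function $F$ is cancelled by adding $PG-G$ to each term, where $P$ is the kernel and $G$ solves the Poisson equation $(I-P)G=F$. For a Metropolis–Hastings (MH) chain, practice requires two approximations. The solution is replaced by an element of a finite dictionary, and the integral $PG$ is replaced by a one-sample estimate built from the candidate (Alexopoulos et al., 2023; Titsias et al., 2025).

Liu, Titsias and Dellaportas (2026) address both with a normalizing flow. They run a Gaussian-invariant chain in the latent space and use Hermite polynomials as the dictionary. With an exact map the second approximation costs nothing. With an inexact map they model the cost of rejections heuristically, and they attribute the weak gains on their harder targets to the dictionary.

This leaves open what a perfect dictionary could achieve on an imperfect map. We answer the question for their gradient-free sampler when the Fisher divergence $\mathcal F$ of the map is large. The tuned ergodic average then has asymptotic variance of order $\mathcal F$, and so does the controlled estimator, for any choice of functions. The ratio of the two is at most $3.05$, and at most $2.63$ for typical posterior means (Theorem 4.3). The target need not be a product or log-concave. The control variates need not be smooth and may depend on the target in any way.

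The loss is thus due to the one-sample estimate. The analysis gives a limit formula in place of the heuristic step-size objective, and shows that the two correction terms should be weighted unequally (Theorem 5.1). It also leads to a modified estimator that is not subject to the ceiling (Theorem 5.2).

Sections 2 and 3 give the background and earlier work. Section 4 states the ceiling, Section 5 draws the practical consequences, and Section 6 gives examples. All proofs are in Appendix S1.

## 2 BACKGROUND

### 2.1 The transformed random walk

Let $\rho=\mathcal N(0,I_d)$. A bijection $T$ pulls the target back to $\pi=w\rho$. Asymptotic variances are the same in both coordinate systems, so we work in the latent space and write $F$ for the test function composed with $T$. Put
$$\psi=\log w,\qquad \mathcal F=\pi(|\nabla\psi|^2).$$
For $\gamma\in(0,1]$ and $\beta=1-\gamma$, the sampler TGI-RWM of Liu et al. (2026) proposes
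$$Z'=\beta Z+\sqrt{1-\beta^2}\,\xi,\qquad \xi\sim\rho,$$
and accepts with probability $\alpha=\min\{1,w(Z')/w(Z)\}$. This is the preconditioned Crank–Nicolson algorithm (Cotter et al., 2013) for $\pi$. We write $Q$ for the proposal kernel and $\Delta g=g(Z')-g(Z)$. Expectations and norms $\|\cdot\|_p$ refer to $(Z,\xi)\sim\pi\otimes\rho$, with $\|\cdot\|=\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$.

### 2.2 The two-term estimator

We study the average along the chain of
$$S=F(Z)+\alpha\,\Delta G_1-H,\qquad H=G_2(Z')-QG_2(Z), \tag{1}$$
for arbitrary $G_1\in L^2(\pi)$ and $G_2\in L^2(\pi Q)$. The estimator of Liu et al. has $G_1=\theta_1G$ and $G_2=-\theta_2G$, with $G$ a polynomial and, by default, $\theta=(1,-1)$.

Let $\sigma^2=\lim_n n^{-1}\mathrm{Var}(\sum_{t<n}S_t)$ for the stationary chain, and let $\sigma_0^2(\gamma)$ be its value when $G_1=G_2=0$. The variance reduction factor is $\mathrm{VRF}=\sigma_0^2(\gamma)/\sigma^2$. It can be inflated by taking a small step, which merely slows the plain average. We therefore measure the *gain*
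$$\sigma_*^2/\sigma^2,\qquad \sigma_*^2=\inf_{\gamma\in(0,1]}\sigma_0^2(\gamma).$$

## 3 RELATED WORK

Control variates of the form $PG-G$ were developed for reversible chains by Dellaportas and Kontoyiannis (2012). The closest high-dimensional result is due to Mijatović and Vogrinc (2019). For random-walk Metropolis on product targets, they reduce the asymptotic variance from order $d$ to $O(\log d)$ using the Poisson solution of the limiting diffusion and the exact integral $PG$. Our results show how little of such an improvement survives when the integral is estimated as in (1).

Rejected candidates are also reused by Hammer and Tjelmeland (2008) and Douc and Robert (2011). Delmas and Jourdain (2009) computed the asymptotic variance of (1) for $H=0$ and showed that the Poisson solution is the best $G_1$. Proposition 4.1 is a small extension of their formula. The term $H$ is due to Alexopoulos et al. (2023). We know of no earlier bound on what the two terms can gain together after optimizing both functions and the step size.

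The rate $0.234$ is due to Roberts et al. (1997). Extensions treat non-product targets (Yang et al., 2020), Dirichlet forms (Zanella et al., 2017), autoregressive proposals (Norton and Fox, 2016) and general proposal classes (Dobson et al., 2026). Titsias et al. (2025) study the scaling of the gradient-based Gaussian-invariant sampler. These analyses concern the sampler rather than a controlled estimator. The separate dynamics of the radial direction of a Gaussian target appears in Christensen et al. (2005). We derive the limit for the plain average only as a benchmark.

The proofs borrow the martingale approximation of Kipnis and Varadhan (1986), a Gaussian auxiliary variable as in Titsias and Papaspiliopoulos (2018), and the Maurey–Pisier rotation (Pisier, 1986).

## 4 LIMITS OF THE CONTROL VARIATES

### 4.1 An Exact Variance Formula

Put $\|X\|_\alpha^2=\mathbb E[\alpha X^2]$, and let $\mathcal H$ be the closure in this norm of $\{\Delta g: g\text{ bounded}\}$. It contains $\Delta g$ for every $g\in L^2(\pi)$.

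**Proposition 4.1.** *Let $F\in L^2(\pi)$ be centered, $G_1\in L^2(\pi)$, and let $H$ be any square-integrable function of $(Z,\xi)$ with $\mathbb E[H\mid Z]=0$. Suppose that some $\Gamma\in\mathcal H$ satisfies*
$$\mathbb E[\alpha\,\Gamma\Delta g]=2\langle F,g\rangle\quad\text{for all bounded }g. \tag{2}$$
*Then the summand $F+\alpha\Delta G_1-H$ has*
$$\sigma^2=\mathbb E\big[\alpha(1-\alpha)(\Gamma-\Delta G_1)^2\big]+\|\alpha\Gamma+F-H\|^2, \tag{3}$$
*and in particular $\sigma_0^2=\|\Gamma\|_\alpha^2-\|F\|^2$. If there is no such $\Gamma$, then $\sigma^2=\infty$.*

The proof is in Appendix S1.2. When the Poisson equation has a solution in $L^2(\pi)$, $\Gamma$ is its increment, so a perfect $G_1$ removes the first term of (3). The second term vanishes only if $\alpha\Gamma$ is a function of $Z$ plus a function of $Z'$. This holds for an exact map, where $\alpha\equiv1$. We now measure how far it fails for an inexact one.

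### 4.2 Large Fisher Divergence

For a vector field $V$, let $\nabla^*V=-\operatorname{div}V+(z-\nabla\psi)\cdot V$ be the adjoint of the gradient in $L^2(\pi)$, understood weakly when necessary. Put $\mathsf A=\nabla^*\nabla$, and let $u$ be the centered solution of $\mathsf Au=F$, the Poisson equation of the Langevin diffusion.

We consider a sequence of problems $(d,w,F)$ with $\mathcal F\to\infty$ and suppress the index. The step size and the functions $G_i$ may change along the sequence.

**Assumption.** There is a constant $L\ge1$ such that:

- **(B1)** $\mathrm{Ent}_\pi(g^2)\le2L\,\pi(|\nabla g|^2)$ for all smooth $g$;
- **(B2)** $\psi$ is smooth, with $\|\nabla^2\psi\|_{\rm op}\le L$ and $\|\nabla^2\psi\|_{\rm HS}^2\le L\mathcal F$ everywhere;
- **(B3)** $\pi(F)=0$, $\pi(F^4)\le L$ and $\|\nabla u\|\ge1/L$.

The second bound in (B2) follows from the first when $\mathcal F$ is at least of order $d$. The last bound in (B3) holds if $F$ has unit variance and $\|\nabla F\|\le L$, because $\|F\|^2=\langle\nabla F,\nabla u\rangle$.

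Let $e=\nabla\psi/|\nabla\psi|$, taken to be a fixed unit vector where $\nabla\psi=0$. A vector field splits into parts normal and tangential to the level sets of $w$:
$$V_{\rm n}=(V\cdot e)e,\qquad V_{\rm t}=V-V_{\rm n}.$$
We call a function $g$ *tangential* if $\|(\nabla g)_{\rm n}\|\to0$, and *normal* if $\|(\nabla g)_{\rm t}\|\to0$. For $x,y>0$ define
$$\mathcal R(x,y)=\min\big\{x\|j_{\rm t}\|^2+y\|j_{\rm n}\|^2:\ \nabla^*j=F\big\}.$$
This is nondecreasing and homogeneous in $(x,y)$, and $\mathcal R(1,1)=\|\nabla u\|^2$.

For $\tau\ge0$, let $N\sim\mathcal N(-\tau/2,1)$ and $\alpha_\tau=\min\{1,e^{\tau N}\}$. With $M(x)=(1+x^2)\Phi(-x)-x\Phi'(x)$, Gaussian integration gives
$$\begin{aligned}
a&:=\mathbb E\alpha_\tau=2\Phi(-\tfrac\tau2), & a_2&:=\mathbb E\alpha_\tau^2=\Phi(-\tfrac\tau2)+e^{\tau^2}\Phi(-\tfrac{3\tau}2),\\
b&:=\mathbb E[\alpha_\tau N^2]=2M(\tfrac\tau2), & b_2&:=\mathbb E[\alpha_\tau^2N^2]=M(\tfrac\tau2)+e^{\tau^2}M(\tfrac{3\tau}2).
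\end{aligned}$$
Set
$$p_{\rm t}=\frac1{\tau^2a},\qquad p_{\rm n}=\frac1{\tau^2b},\qquad c_{\rm t}=\frac{a_2-a^2}{\tau^2a^2},\qquad c_{\rm n}=\frac{b_2-b^2}{\tau^2b^2}. \tag{4}$$
The last two extend continuously to $\tau=0$, with values $\frac12-\frac1{2\pi}$ and $\frac54-\frac2\pi$.

**Theorem 4.2.** *Assume (B1)–(B3), and let $\sqrt{2\gamma\mathcal F}\to\tau\in[0,\infty]$.*

*(i) If $0<\tau<\infty$, then $\mathbb E\alpha\to a$ and $\sigma_0^2=4\mathcal F\{\mathcal R(p_{\rm t},p_{\rm n})+o(1)\}$. If $\tau=0$, then $\sigma_0^2/\mathcal F\to\infty$.*

*(ii) If $\tau<\infty$, then for all $G_1$ and $G_2$,*
$$\sigma^2\ge4\mathcal F\{\mathcal R(c_{\rm t},c_{\rm n})-o(1)\}.$$

*(iii) If $\tau=\infty$, then $\mathbb E\alpha\to0$, and $\sigma^2/\mathcal F\to\infty$ whenever $\|H\|^2=O(\mathcal F)$.*

The proof is in Appendix S1.4, and the main point is (ii). To leading order, $\Gamma$ is affine in $\xi$ and $\alpha$ is a nonlinear function of $e\cdot\xi$. A smooth $G_2$ cancels only the affine part of their product. We show that a rough $G_2$ does no better, even if it oscillates on the scale of one step or is built from $w$ itself.

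### 4.3 The Ceiling

A star denotes the minimum over $\tau$ of a function in (4). Table 1 lists these minima. Here and below, decimal values are numerical evaluations of the closed forms.

**Table 1.** Minima of the functions in (4).

| Estimator, direction | Minimum | Minimizer $\tau$ | Acceptance rate |
|---|---|---|---|
| plain, tangential | $p_{\rm t}^*=0.7543$ | 2.38 | 0.234 |
| controlled, tangential | $c_{\rm t}^*=0.2872$ | 1.01 | 0.613 |
| plain, normal | $p_{\rm n}^*=1.646$ | 1.85 | 0.355 |
| controlled, normal | $c_{\rm n}^*=0.5402$ | 0.77 | 0.70 |

**Assumption (B4).** $\min\{1/\mathbb E\alpha,\ \|H\|^2/\mathcal F\}=O(1)$.

If the acceptance rate is bounded away from zero, (B4) allows all $G_1$ and $G_2$. If $\gamma G_2$ is uniformly Lipschitz, it allows all step sizes.

**Theorem 4.3.** *Under (B1)–(B4),*

*(i) $\liminf\sigma^2/(\mathcal F\|\nabla u\|^2)\ge4c_{\rm t}^*\approx1.15$;*

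*(ii) $\limsup\sigma_*^2/\sigma^2\le p_{\rm n}^*/c_{\rm n}^*\approx3.05$;*

*(iii) if $u$ is tangential, $\limsup\sigma_*^2/\sigma^2\le p_{\rm t}^*/c_{\rm t}^*\approx2.63$.*

*The constants are sharp. If $u$ is tangential, (i) and (iii) are attained by $G_1=u/(a\gamma)$ and $G_2=u/\gamma$ at the minimizer of $c_{\rm t}$. If $u$ is normal, (ii) is attained by $G_1=u/(b\gamma)$ and $G_2=u/\gamma$ at the minimizer of $c_{\rm n}$.*

The proof is in Appendix S1.5. The tangential case is the typical one, in the following sense.

**Proposition 4.4.** *Assume (B1) and (B2). Let $(F_1,\dots,F_k):\mathbb R^d\to\mathbb R^k$ be centered and $L$-Lipschitz, with $k\to\infty$, and let $\mathsf Au_i=F_i$. Then $k^{-1}\sum_i\|(\nabla u_i)_{\rm n}\|^2\to0$.*

The proof is in Appendix S1.6. Taking the $F_i$ to be the coordinates of a uniformly Lipschitz map $T$ shows that all but a vanishing fraction of the posterior means are tangential.

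## 5 PRACTICAL CONSIDERATIONS

### 5.1 Step Size and Coefficients for a Given Dictionary

The plug-in control variate of Liu et al. has the form $G=g/\gamma$, where the polynomial $g$ has a limit as $\gamma\to0$. For a general $g$, put
$$\lambda=\frac{\langle\nabla u,\nabla g\rangle}{\|\nabla g\|^2},\qquad r=\frac{\|\nabla u-\lambda\nabla g\|^2}{\|\nabla u\|^2}.$$
Thus $r\in[0,1]$ is the part of the problem that $g$ misses.

**Theorem 5.1.** *Assume (B1)–(B3) and $\sqrt{2\gamma\mathcal F}\to\tau\in(0,\infty)$. Let $u$ and $g$ be tangential, with $\|\nabla g\|_4+\|\nabla^2g\|\le L$ and $\|\nabla g\|\ge1/L$. For $G_1=\theta_1g/\gamma$, $G_2=-\theta_2g/\gamma$ and bounded $\theta$,*
$$\frac{\sigma^2}{4\mathcal F}=c_{\rm t}\|\nabla u\|^2+\frac{a-a_2}{\tau^2a^2}\|\nabla u-a\theta_1\nabla g\|^2+\frac1{\tau^2}\|\nabla u+\theta_2\nabla g\|^2+o(1). \tag{5}$$
*The optimal coefficients are $\theta=(\lambda/a,-\lambda)$. With them,*
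$$\frac{\sigma^2}{4\mathcal F\|\nabla u\|^2}=r\,p_{\rm t}+(1-r)\,c_{\rm t}+o(1),\qquad \frac1{\mathrm{VRF}}=r+(1-r)\frac{\mathrm{Var}\,\alpha}{\mathbb E\alpha}+o(1). \tag{6}$$

The proof is in Appendix S1.7. The objective $J$ of Liu et al. models the contribution of rejections to $1/\mathrm{VRF}$ by $1-\mathbb E\alpha$. By (6), the correct quantity in this regime is $\mathrm{Var}\,\alpha/\mathbb E\alpha$, which is equally available during burn-in.

For $g=u$, the optimum is $\theta\approx(1.63,-1)$ at acceptance rate $0.613$. The default $\theta=(1,-1)$ reaches a gain of $2.32$, at acceptance rate about $0.79$. Maximizing $J$ with zero residual gives an acceptance rate of about $0.39$. Table 2 shows how the optimum moves toward $0.234$ as $r$ grows.

### 5.2 Removing the Ceiling with a Mirror Candidate

For tangential $g$, reflecting $\xi$ along $\nabla g$ reverses the increment of $g$ and barely changes $\alpha$. This suggests an antithetic pair in the sense of Hammersley and Morton (1956). Let $\hat g=\nabla g(Z)/|\nabla g(Z)|$, or zero where the gradient vanishes, and set
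$$\xi^\dagger=\xi-2(\hat g\cdot\xi)\hat g,\qquad Z^\dagger=\beta Z+\sqrt{1-\beta^2}\,\xi^\dagger.$$
Leave the chain unchanged, evaluate $\alpha^\dagger=\min\{1,w(Z^\dagger)/w(Z)\}$, and average
$$S^\dagger=F(Z)+\frac{\lambda}{2a\gamma}\Big[\alpha\{g(Z')-g(Z)\}+\alpha^\dagger\{g(Z^\dagger)-g(Z)\}\Big]. \tag{7}$$

**Theorem 5.2.** *The correction in (7) has stationary mean zero. Under the assumptions of Theorem 5.1, the asymptotic variance of (7) is $\{r+o(1)\}\,\sigma_0^2(\gamma)$.*

The proof is in Appendix S1.7. Each step costs one further evaluation of the target per test function, and only $g$ is differentiated.

**Table 2.** Limiting gains per target evaluation for one tangential test function.

| $r$ | Best acceptance rate for (1) | Gain of (1) | Gain of (7) at rate 0.234 |
|---|---|---|---|
| 0 | 0.61 | 2.63 | $\infty$ |
| 0.01 | 0.55 | 2.53 | 50 |
| 0.1 | 0.41 | 2.08 | 5 |
| 1 | 0.23 | 1 | 0.5 |

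## 6 EXAMPLES

**Nearly exact marginals.** Let $\psi=\epsilon\sum_{i\le d}h(z_i)$ up to a constant, where $h$ is smooth, nonconstant and bounded with two bounded derivatives. Let $\epsilon\to0$ and $\epsilon^2d\to\infty$. Then $\mathcal F\asymp\epsilon^2d$ and (B2) holds, while (B1) follows from bounded perturbation and tensorization.

For $F=z_1-\pi(z_1)$, the solution $u$ depends on $z_1$ alone and is tangential. Since $\mathsf Az_1=z_1-\epsilon h'(z_1)$, the choice $g=z_1$ has $r=O(\epsilon^2)$. So each marginal of the map and the dictionary are both asymptotically exact. Nevertheless the gain of (1) is asymptotically at most $2.63$, while that of (7) diverges.

**A wrong scale.** Let $\pi=\mathcal N(0,\frac12I_d)$, so that $\mathcal F=d/2$. For $F=z_1$, the solution $u=F/2$ is tangential. For $F=(|z|^2-d/2)/\sqrt d$, the solution $u=F/4$ is normal. Both ceilings are therefore attained by Hermite dictionaries of degree at most two.

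**Dependent coordinates.** Assumptions (B1) and (B2) hold for every smooth $\pi$ whose negative log-density has Hessian between two fixed positive multiples of $I_d$, provided $\mathcal F/d$ is bounded below.

We ran no simulations. On the funnel, eight schools, Gaussian-process and sparse logistic targets, Liu et al. report VRFs from $1.7$ to $3.7$ for TGI-RWM, and from $13$ to $48$ for the gradient-based sampler with the same dictionary. This agrees with our results qualitatively, although those runs have finite $\mathcal F$ and different step sizes.

## 7 CONCLUSION

When the Fisher divergence is large, the one-sample estimate of $PG$ limits the transformed random walk, and enlarging the dictionary cannot take the gain beyond about three. Larger gains require a better map or a different correction, and one mirrored evaluation is enough for a tangential test function.

The results are asymptotic and concern TGI-RWM only. They do not cover a vanishing acceptance rate combined with a correction $H$ of variance much larger than $\mathcal F$. Nor do they cover pull-backs whose log-Sobolev constant diverges, as with well-separated latent modes. The corresponding limits for the gradient-based and elliptical slice estimators remain to be found.

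---

# Supplementary Materials

## S1 PROOFS

### S1.1 Notation and Cited Results

Matrices carry the Hilbert–Schmidt norm. Constants $C,c$ are uniform along the sequence, and assertions are meant for large $\mathcal F$. Write $m=|\nabla\psi|$, which is $L$-Lipschitz. Put $\beta=\cos\vartheta$ with $\vartheta\in(0,\pi/2]$, and $\tau_\gamma=\vartheta\sqrt{\mathcal F}$. Since $\vartheta^2\ge2\gamma$, with ratio tending to one as $\gamma\to0$, the limits of $\tau_\gamma$ and $\sqrt{2\gamma\mathcal F}$ agree.

We use the following results. Those without a reference are in Bakry et al. (2014).

**(T1)** If $\mu$ satisfies (B1) with constant $K$, it satisfies a Poincaré inequality with constant $K$, and
$$\mu(e^{f-\mu(f)})\le\mu(e^{K|\nabla f|^2})$$
(Bobkov and Götze, 1999, Theorem 2.1). Hence $1$-Lipschitz functions are sub-Gaussian at scale $\sqrt K$. In particular, if $K\le L$,
$$\mu(e^{qm^2})\le2e^{2q\mu(m)^2},\qquad 0\le q\le q_0(L). \tag{S1}$$
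A measure whose potential has Hessian at least $I/K$ satisfies (B1) with constant $K$.

**(T2)** If $\mu=\mathcal N(y,\gamma I)$ and $\mu'\propto w\mu$, then $W_2(\mu,\mu')\le\gamma\,\mu'(m^2)^{1/2}$. This combines the inequality of Talagrand (1996) with the Gaussian log-Sobolev inequality.

**(T3)** Bochner's identity and (B2) give
$$\|\nabla^*V\|^2\le\|\nabla V\|^2+(1+L)\|V\|^2,\qquad \|\nabla^2v\|^2\le\|\mathsf Av\|^2+L\|\nabla v\|^2.$$

**(T4)** The potential of $\pi$ has Hessian at least $-LI$. Therefore $\mathsf R=\nabla(L+\mathsf A)^{-1/2}$ is bounded on $L^p(\pi)$ for $1<p<\infty$, with a bound depending only on $p$ (Bakry, 1987; Carbonaro and Dragičević, 2013).

**(T5)** For the same reason, $e^{-t\mathsf A}$ multiplies Lipschitz constants by at most $e^{Lt}$, and $|\nabla e^{-t\mathsf A}f|\le C(L,t)\|f\|_\infty$ (Bakry et al., 2014, Theorem 4.7.2).

### S1.2 Proof of Proposition 4.1

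The law of $(Z,Z')$ weighted by $\alpha$ is symmetric, and elements of $\mathcal H$ are antisymmetric. So (2) gives $\mathbb E[\alpha\Gamma\mid Z]=-F$. With $A$ the acceptance indicator and $K=\Gamma-\Delta G_1$,
$$S=\big\{(A-\alpha)K+(\alpha\Gamma+F-H)\big\}-AK.$$
Along the chain, the terms in braces are stationary martingale differences with variance (3). It remains to show that $\mathbb E(\sum_{t<n}A_tK_t)^2=o(n)$ for every $K\in\mathcal H$.

Let $k=\mathbb E[\alpha K\mid Z]$. By reversibility and antisymmetry, the covariance of $A_tK_t$ at lag $i\ge1$ is $-\langle k,P^{i-1}k\rangle$. The polynomial $\sum_{i=1}^{n-1}(n-i)x^{i-1}$ is a sum of partial geometric sums, hence nonnegative on $[-1,1]$. The spectral theorem then gives
$$\mathbb E\Big(\sum_{t<n}A_tK_t\Big)^2\le n\|K\|_\alpha^2.$$
For $K=\Delta g$ the sum telescopes, and the claim follows by density.

If no $\Gamma$ exists, then $g\mapsto\langle F,g\rangle$ is unbounded for the norm $\|\Delta g\|_\alpha^2=2\langle g,(I-P)g\rangle$. By the spectral theorem, $\sigma_0^2=\infty$. The correction $\alpha\Delta G_1-H$ is a square-integrable martingale difference plus a telescoping term, so $\sigma^2=\infty$ too. ∎

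### S1.3 Lemmas for Small Steps

**The midpoint.** Realize the proposal as two $\rho$-reversible half steps,
$$Y=\sqrt\beta Z+\sqrt\gamma\,\xi_1,\qquad Z'=\sqrt\beta Y+\sqrt\gamma\,\xi_2.$$
Given $Y$, the points $Z'$ and $Z$ are independent, with laws $\rho_Y=\mathcal N(\sqrt\beta Y,\gamma I)$ and $\pi_Y=w\rho_Y/\rho_Y(w)$.

**Lemma S1.** *If $\tau_\gamma=O(1)$, then:*

*(a) $\mathbb E\exp(q|\Delta\psi|/\tau_\gamma)=O(1)$ for each fixed $q$;*

*(b) $\|X\|_p\le C\|X\|_\alpha$ for each fixed $p<2$;*

*(c) $\|\Delta g\|_{3/2}\le C\|g(Z')+h(Z)\|_{7/4}$ for all bounded $g,h$.*

*Proof.* Given $Y$, let $Z''\sim\rho_Y$ be independent of $(Z,Z')$. By (T2), $\rho_Y(m)\le2\pi_Y(m^2)^{1/2}$ once $L\gamma\le1$. For $|p|\le q/\tau_\gamma$ we have $2p^2\gamma\le q^2/\mathcal F$. Applying in turn (T1) for $\rho_Y$, (S1) for $\rho_Y$, Jensen's inequality and (S1) for $\pi$,
$$\mathbb E e^{p\{\psi(Z')-\psi(Z'')\}}\le\mathbb E\rho_Y(e^{q^2m^2/\mathcal F})\le2\,\mathbb Ee^{8q^2\pi_Y(m^2)/\mathcal F}\le2\pi(e^{8q^2m^2/\mathcal F})\le4e^{16q^2}.$$

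The law of $(Y,Z,Z')$ has density $\ell=w(Z'')/\rho_Y(w)$ with respect to that of $(Y,Z'',Z')$. Since $\rho_Y(w)^{-p}\le\rho_Y(w^{-p})$, the display bounds every fixed moment of $\ell$. Cauchy–Schwarz now gives (a). By (a), $1/\alpha$ is bounded in every $L^p$, and Hölder's inequality gives (b).

For (c), note that $g(Z')-g(Z'')$ is the difference of two variables distributed as $g(Z')+h(Z)$. Moreover
$$\mathbb E|\Delta g|^{3/2}=\mathbb E\big[\ell\,|g(Z')-g(Z'')|^{3/2}\big]\le\|\ell\|_7\,\|g(Z')-g(Z'')\|_{7/4}^{3/2}.\qquad∎$$

**Regular fields.** Call a sequence of vector fields *strongly regular* if $\|V\|_4+\|\nabla V\|=O(1)$. Call it *regular* if $\|V\|_4=O(1)$ and $\|V-V'\|\to0$ for some strongly regular $V'$. Let $\Pi=\nabla\mathsf A^{-1}\nabla^*$ be the orthogonal projection onto gradient fields. Put $e_0=\nabla\psi/\sqrt{\mathcal F}$, and let $\hat e$ be the projection of $e_0$ onto the unit ball.

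**Lemma S2.** *The fields $e$, $e_0$ and $\nabla u$ are regular, and $\|e-e_0\|_4+\|e-\hat e\|_4\to0$. If $V$ is regular, so are $V_{\rm n}$, $V_{\rm t}$ and $\Pi V$.*

*Proof.* By (T1), $\|m-\sqrt{\mathcal F}\|_4=O(1)$. Since $|e-\hat e|\le|e-e_0|=|1-m/\sqrt{\mathcal F}|$, the limit follows. By (B2), $\nabla e_0$ and $\nabla\hat e$ are bounded pointwise by $\sqrt L$, so $e$ and $e_0$ are regular. If $V'$ is a strongly regular approximation of $V$, then $(V'\cdot\hat e)\hat e$ is one of $V_{\rm n}$.

The operator $f\mapsto e^{-t\mathsf A}f-\pi(f)$ has norm at most $e^{-t/L}$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation, $\mathsf A^{-1}$ is bounded on centered functions in $L^4$. Hence, by (T4), the operators
$$\Pi=\mathsf R(I+L\mathsf A^{-1})\mathsf R^*,\qquad \nabla\mathsf A^{-1}=\mathsf R(I+L\mathsf A^{-1})(L+\mathsf A)^{-1/2}$$
are bounded on $L^4$. Finally, (T3) bounds the derivatives of $\nabla u$ and $\Pi V'$ in $L^2$. ∎

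**The rotation.** Let
$$U_\omega(z,\xi)=(z\cos\omega+\xi\sin\omega,\ \xi\cos\omega-z\sin\omega),\qquad \Lambda_\omega=\psi\circ U_\omega-\psi.$$
Then $g\circ U_\vartheta=g(Z')$. Since $U_\omega$ preserves $\rho\otimes\rho$,
$$\mathbb E[X\circ U_\omega]=\mathbb E[Xe^{\Lambda_{-\omega}}]. \tag{S2}$$

For the rest of this subsection let $\tau_\gamma\to\tau<\infty$. Lemma S1(a), applied at angle $|\omega|\le\vartheta$, bounds all moments of $e^{\Lambda_\omega}$. Thus
$$\|X\circ U_\omega\|_{p'}\le C\|X\|_p\qquad\text{for fixed }p'<p. \tag{S3}$$
Put $\eta=e\cdot\xi$, $\zeta=\xi-\tau e/2$ and $N=e\cdot\zeta$. This $N$ has the law used in Section 4.2 and is independent of $Z$.

**Lemma S3.** *Let $V$ be regular and $x=\omega\sqrt{\mathcal F}$. Uniformly in $|\omega|\le\vartheta$, with errors in $L^1$,*
$$(V\cdot e)\circ U_\omega=V\cdot e+o(1),\qquad (V\cdot\xi)\circ U_\omega=V\cdot(\xi-xe)+o(1),$$
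$$\Lambda_\omega=x\eta-x^2/2+o(|x|).$$

*Proof.* By (S3) we may take $V$ strongly regular. We integrate the derivative along the rotation, $\xi\cdot\nabla_zX-z\cdot\nabla_\xi X$. The integrated identity extends to Sobolev functions by density.

For $X=V\cdot\hat e$ the derivative is bounded in $L^2$. Since $\vartheta\to0$ and $\|V\cdot(e-\hat e)\|\to0$, the first claim follows from (S3).

For $X=V\cdot\xi$ the derivative is
$$\{\xi^\top(\nabla V)\xi-\operatorname{div}V\}-\nabla^*V-\sqrt{\mathcal F}\,V\cdot e_0.$$
The first term has $L^2$ norm at most $\sqrt2\|\nabla V\|$, and the second is bounded by (T3). Their integrals are therefore $o(1)$. By the first claim and Lemma S2, the last term integrates to $-xV\cdot e+o(1)$.

The third claim follows by inserting the second, with $V=e_0$, into
$$\Lambda_\omega=\sqrt{\mathcal F}\int_0^\omega(e_0\cdot\xi)\circ U_{\omega'}\,d\omega'.\qquad∎$$

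Define $k_\tau=(\alpha_\tau-1)/\tau$ for $\tau>0$, and $k_0=\min\{N,0\}$. Lemmas S1(a) and S3 give
$$\alpha=\alpha_\tau+o(1),\qquad (\alpha-1)/\tau_\gamma=k_\tau+o(1)\qquad\text{in }L^p\text{ for every }p<\infty. \tag{S4}$$
If $\nabla v$ is regular, then $\Delta v=\int_0^\vartheta(\nabla v\cdot\xi)\circ U_\omega\,d\omega$, and the integrand is bounded in $L^3$. So
$$\Delta v/\vartheta=\nabla v\cdot\zeta+o(1)\quad\text{in }L^2. \tag{S5}$$

The next lemma handles functions with no regularity. Let $\mathcal A$ be the closure in $L^{7/4}$ of the sums $g(Z')+h(Z)$ with $g,h$ bounded.

**Lemma S4.** *Let $\Xi$ be a finite sum of terms $k(\eta)\,V\cdot\xi$ and $k(\eta)\,V\cdot e$, where each $V$ is regular and each $k$ is a fixed continuous function of polynomial growth. Put $j=\mathbb E[\Xi\zeta\mid Z]$.*

*(a) If $\nabla^*j=f$ with $\|f\|_3=O(1)$, then uniformly over bounded $g$,*
$$\mathbb E[\Xi\,\Delta g]=\vartheta\langle f,g\rangle+o(1)\|\Delta g\|_{3/2}.$$

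*(b) If $\mathbb E[\Xi\mid Z]=0$ and $j=0$, then $|\mathbb E[\Xi B]|\le o(1)\|B\|_{7/4}$ uniformly over $B\in\mathcal A$.*

*Proof.* Let $\Xi_\omega=(\Xi\circ U_{-\omega})e^{\Lambda_{-\omega}}$. By (S2), $\mathbb E[\Xi\,(X\circ U_\omega)]=\mathbb E[\Xi_\omega X]$. By Lemma S3,
$$\Xi_\omega=\Xi(Z,\xi+xe)\,e^{-x\eta-x^2/2}+o(1)$$
in probability, uniformly in $0\le\omega\le\vartheta$. Both $\Xi_\omega$ and the leading term are bounded in $L^{7/2}$, so the error tends to zero in $L^3$.

Now shift the Gaussian variable in the leading term. For the error, use Bessel's inequality $|\mathbb E[\xi X\mid Z]|^2\le\mathbb E[X^2\mid Z]$. This gives, in $L^3$,
$$\mathbb E[\Xi_\omega\mid Z]=\mathbb E[\Xi\mid Z]+o(1),\qquad \mathbb E[\xi\,\Xi_\omega\mid Z]=\mathbb E[(\xi-xe)\Xi\mid Z]+o(1). \tag{S6}$$

Split $g=g_0+Qg$. Then $g_0=-\mathbb E[\Delta g\mid Z]$ and $\nabla Qg=\cot\vartheta\;\mathbb E[\xi\Delta g\mid Z]$. Conditional Hölder, applied in each fixed direction, yields the dimension-free bound
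$$\|g_0\|_{3/2}+\vartheta\|\nabla Qg\|_{3/2}\le C\|\Delta g\|_{3/2}. \tag{S7}$$
By the first part of (S6),
$$\mathbb E[\Xi\Delta g_0]=\mathbb E[(\Xi_\vartheta-\Xi)g_0]=o(1)\|g_0\|_{3/2}.$$
By the second part, and because $x$ averages to $\tau_\gamma/2$ over $[0,\vartheta]$,
$$\mathbb E[\Xi\,\Delta Qg]=\int_0^\vartheta\mathbb E[\Xi_\omega\,\xi\cdot\nabla Qg]\,d\omega=\vartheta\langle j,\nabla Qg\rangle+o(\vartheta)\|\nabla Qg\|_{3/2}.$$
Finally $\langle j,\nabla Qg\rangle=\langle f,g\rangle-\langle f,g_0\rangle$ and $\vartheta\to0$, so (S7) proves (a).

In (b), $\mathbb E[\Xi B]=\mathbb E[\Xi\Delta g]$ for $B=g(Z')+h(Z)$. Apply (a) with $f=0$, then Lemma S1(c), and pass to the closure. ∎

### S1.4 Proof of Theorem 4.2

In the first three steps $\tau<\infty$.

**The Poisson increment.** Let $DV=aV_{\rm t}+bV_{\rm n}$. The density of $N$ multiplied by $\alpha_\tau$ is even, so $\mathbb E[\alpha_\tau N]=0$. Consequently
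$$\mathbb E[\alpha_\tau V\cdot\zeta\mid Z]=0,\qquad \mathbb E[\alpha_\tau(V\cdot\zeta)\zeta\mid Z]=DV. \tag{S8}$$
On gradient fields, $\Pi D$ is self-adjoint with spectrum between $\min\{a,b\}$ and $\bar b=\max\{a,b\}$. So there is a unique gradient field $W$ with $\nabla^*DW=F$, namely
$$W=\bar b^{-1}\sum_{i\ge0}(I-\Pi D/\bar b)^i\,\nabla u.$$
Let $W_i=\nabla v_i$ be the partial sums, and put $V_i=W_i+D^{-1}(\nabla u-\Pi DW_i)$. For fixed $i$, both fields are regular by Lemma S2, and $\nabla^*DV_i=F$. Moreover $\|W_i-W\|+\|V_i-W\|\le\epsilon_i$ along the whole sequence, with $\epsilon_i\to0$ as $i\to\infty$.

Apply Lemma S4(a) to $\Xi=\alpha_\tau V_i\cdot\zeta$. With (S4), (S8) and Lemma S1(b), it gives
$$\mathbb E[\alpha(V_i\cdot\zeta)\Delta g]=\vartheta\langle F,g\rangle+o(1)\|\Delta g\|_\alpha.$$
Hence $\langle F,\cdot\rangle$ is bounded for $\|\Delta g\|_\alpha$, so $\Gamma$ exists. The same identity says that the projection of $V_i\cdot\zeta$ onto $\mathcal H$ is $\frac\vartheta2\Gamma+o(1)$.

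By (S5), $V_i\cdot\zeta$ lies within $C\epsilon_i+o(1)$ of $\Delta v_i/\vartheta\in\mathcal H$, and therefore of its own projection. Letting $\mathcal F\to\infty$ and then $i\to\infty$,
$$\big\|\tfrac\vartheta2\Gamma-W\cdot\zeta\big\|_\alpha\to0. \tag{S9}$$
The approximation by $W_i$ also shows that $(W\cdot\zeta)^2$ is uniformly integrable. So $\alpha$ may be replaced by $\alpha_\tau$ in expectations against it.

**Part (i).** The limit of $\mathbb E\alpha$ follows from (S4). By Proposition 4.1, (S8) and (S9),
$$\sigma_0^2=4\vartheta^{-2}\{\langle DW,W\rangle+o(1)\}.$$
If $\nabla^*j=F$, then $j-DW$ is orthogonal to the gradient field $W$. Therefore $j=DW$ minimizes $\langle D^{-1}j,j\rangle$, and $\langle DW,W\rangle=\mathcal R(1/a,1/b)$. This is bounded below by (B3), and $\vartheta^{-2}=\mathcal F/\tau_\gamma^2$, which proves (i).

**Part (ii).** We may assume $\sigma^2=O(\mathcal F)$, since this holds along any subsequence on which the claim fails. Write
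$$\frac{\alpha\Gamma+F-H}{2\sqrt{\mathcal F}}=X+B,\qquad X=\frac{\alpha-1}{\tau_\gamma}\cdot\frac\vartheta2\Gamma,\qquad B=\frac{\Gamma+F-H}{2\sqrt{\mathcal F}}.$$
By (3), $\|X+B\|\le\sigma/(2\sqrt{\mathcal F})$. By (S4), (S9) and Lemma S1(b),
$$X=k_\tau\,W\cdot\zeta+o(1)\quad\text{in }L^{7/4}.$$
Thus $B$ is bounded in $L^{7/4}$. Also $B\in\mathcal A$, since $\mathcal H\subset\mathcal A$ by Lemma S1(b).

For a field $V$, let $\Xi^V$ be what remains of $k_\tau V\cdot\zeta$ after subtracting its projection, given $Z$, onto affine functions of $\xi$. Explicitly,
$$\Xi^V=\tilde k\;V_{\rm t}\cdot\xi+\tilde l\;V\cdot e,$$
where $\tilde k=k_\tau-\mathbb Ek_\tau$, and $\tilde l$ is $Nk_\tau$ minus its projection onto $\mathrm{span}\{1,\eta\}$.

For $\tau>0$ we have $\tau\tilde k=\alpha_\tau-a$ and $\tau\tilde l=\alpha_\tau N-b\eta$. So $\mathbb E\tilde k^2=a^2c_{\rm t}$ and $\mathbb E\tilde l^2=b^2c_{\rm n}$. These identities persist at $\tau=0$ by continuity. Hence
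$$\|\Xi^W\|^2=c_{\rm t}\|(DW)_{\rm t}\|^2+c_{\rm n}\|(DW)_{\rm n}\|^2\ge\mathcal R(c_{\rm t},c_{\rm n}). \tag{S10}$$

Lemma S4(b) applies to $\Xi^{W_i}$ and gives $\mathbb E[\Xi^{W_i}B]\to0$. Therefore
$$\frac{\sigma}{2\sqrt{\mathcal F}}\,\|\Xi^{W_i}\|\ge\mathbb E[\Xi^{W_i}(X+B)]=\mathbb E[\Xi^{W_i}\Xi^W]+o(1).$$
Now $\|\Xi^{W_i}-\Xi^W\|\le C\epsilon_i$, and $\|\Xi^W\|$ is bounded away from zero and infinity. Letting $i\to\infty$ gives $\sigma^2/(4\mathcal F)\ge\|\Xi^W\|^2-o(1)$, and (S10) proves (ii).

**Part (iii): the acceptance rate.** We first bound $\pi(\psi)$ from below. For $\epsilon=1/(2L+1)$, the map $z\mapsto z-\epsilon\nabla\psi$ is a diffeomorphism. Changing variables by it in $\int d\rho=1$ and applying Jensen's inequality under $\pi$,
$$\pi(\psi)\ge\pi\Big(\log\det(I-\epsilon\nabla^2\psi)+\epsilon z\cdot\nabla\psi-\tfrac{\epsilon^2}2m^2\Big)\ge\epsilon\mathcal F-\epsilon^2(L+\tfrac12)\mathcal F=\frac{\mathcal F}{4L+2}.$$
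Here we used $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$, assumption (B2), and $\pi(\mathsf A\psi)=0$.

Gaussian hypercontractivity gives $\rho(1_E\,Q1_E)\le\rho(E)^{2/(1+\beta)}\le\rho(E)^{1+\gamma/2}$ for every set $E$. Integrate this over the level sets $E=\{w>y\}$ and use $\rho(w>y)\le\min\{1,1/y\}$. For any $0<q\le\gamma/2$,
$$\mathbb E\alpha\le\int_0^\infty\rho(w>y)\min\{1,y^{-\gamma/2}\}\,dy\le\pi\big(\min\{1,2w^{-\gamma/2}\}\big)\le2\pi(e^{-q\psi}).$$
For small $q$, (T1) and (S1) bound the right side by $4\exp\{-q\pi(\psi)+2Lq^2\mathcal F\}$. Taking $q$ to be a small constant times $\gamma$,
$$\mathbb E\alpha\le4e^{-c\gamma\mathcal F}. \tag{S11}$$

**Part (iii): the variance.** The Poincaré inequality gives $\|\nabla u\|^2\le t\|F\|^2+L\langle F,e^{-t\mathsf A}F\rangle$. By (B3), the last inner product is bounded below for a small fixed $t$. Let $\tilde F$ be $F$ truncated at a large fixed level, and put $v=e^{-t\mathsf A}\tilde F$. By (B3) and (T5), $v$ is uniformly bounded and Lipschitz, and $\langle F,v\rangle\ge c$.

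If $\gamma\le1/(2L)$, both $\rho_Y$ and $\pi_Y$ satisfy (B1) with constant $2\gamma$. By (T2), their means of $v$ differ by at most $C\gamma\,\pi_Y(m^2)^{1/2}$. So
$$\|\Delta v\|_4^2\le C\gamma(1+\gamma\mathcal F).$$
For larger $\gamma$ this holds because $v$ is bounded. With (S11) and Cauchy–Schwarz, $\mathcal F\|\Delta v\|_\alpha^2\to0$ when $\gamma\mathcal F\to\infty$.

If $\Gamma$ does not exist, $\sigma^2=\infty$. Otherwise (2) with $g=v$ gives $\|\Gamma\|_\alpha^2/\mathcal F\to\infty$. Since $\alpha(z,z')+\alpha(z',z)\ge1$, symmetrization gives $\|\alpha\Gamma\|^2\ge\frac12\|\Gamma\|_\alpha^2$. By (3),
$$\sigma\ge\|\Gamma\|_\alpha/\sqrt2-\|F\|-\|H\|,$$
which proves (iii). ∎

### S1.5 Proof of Theorem 4.3

**The bounds.** Pass to a subsequence along which $\tau_\gamma\to\tau\in[0,\infty]$. By Theorem 4.2(i), $\sigma_*^2=O(\mathcal F)$. If $\tau=\infty$, then (B4) and Theorem 4.2(iii) give $\sigma^2/\mathcal F\to\infty$, and all three bounds hold. Otherwise, since $c_{\rm t}^*<c_{\rm n}^*$,
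$$\frac{\sigma^2}{4\mathcal F}\ge\mathcal R(c_{\rm t}^*,c_{\rm n}^*)-o(1)\ge c_{\rm t}^*\|\nabla u\|^2-o(1).$$
This is (i).

Let $\tau_\circ$ minimize $p_{\rm n}$, and put $\kappa=p_{\rm n}^*/c_{\rm n}^*$. Then $p_{\rm t}(\tau_\circ)=0.823$, so $p_{\rm t}(\tau_\circ)/c_{\rm t}^*=2.87<\kappa$. Monotonicity and homogeneity of $\mathcal R$ give
$$\frac{\sigma_*^2}{4\mathcal F}\le\mathcal R\big(p_{\rm t}(\tau_\circ),p_{\rm n}^*\big)+o(1)\le\kappa\,\mathcal R(c_{\rm t}^*,c_{\rm n}^*)+o(1),$$
which proves (ii).

If $u$ is tangential, then $\mathcal R(x,y)=x\|\nabla u\|^2+o(1)$. The upper bound comes from $j=\nabla u$. For the lower bound, the minimizing $j$ is bounded in $L^2$ and satisfies
$$\|\nabla u\|^2=\langle j,\nabla u\rangle\le\|j_{\rm t}\|\,\|\nabla u\|+o(1).$$
By Theorem 4.2, nearly optimal step sizes for the plain average cannot have $\tau=0$ or $\tau=\infty$ as a limit point. So $\sigma_*^2=4\mathcal F\|\nabla u\|^2\{p_{\rm t}^*+o(1)\}$, and (iii) follows. If $u$ is normal, the same formula holds with $p_{\rm n}^*$.

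**Sharpness.** Let $0<\tau<\infty$ and $G_i=g_i/\gamma$ with $\nabla g_i$ regular. By (S5), in $L^2$,
$$\tfrac\vartheta2\Delta G_1=\nabla g_1\cdot\zeta+o(1),\qquad \tfrac\vartheta2H=\nabla g_2\cdot\xi+o(1).$$
Also $\alpha_\tau W\cdot\zeta=DW\cdot\xi+\tau\,\Xi^W$, and the two summands are orthogonal. Inserting these facts and (S9) into (3),
$$\frac{\sigma^2}{4\mathcal F}=\|\Xi^W\|^2+\frac{(a-a_2)\|(W-\nabla g_1)_{\rm t}\|^2+(b-b_2)\|(W-\nabla g_1)_{\rm n}\|^2+\|DW-\nabla g_2\|^2}{\tau^2}+o(1). \tag{S12}$$

If $u$ is tangential, then $\Pi D(\nabla u/a)=\nabla u+o(1)$, so $W=\nabla u/a+o(1)$. With $g_1=u/a$ and $g_2=u$, the right side of (S12) is $c_{\rm t}\|\nabla u\|^2+o(1)$. If $u$ is normal, then $W=\nabla u/b+o(1)$, and the choice $g_1=u/b$, $g_2=u$ gives $c_{\rm n}\|\nabla u\|^2+o(1)$. Minimizing over $\tau$ completes the proof. ∎

### S1.6 Proof of Proposition 4.4

For $s>0$, write
$$u_i=\int_0^se^{-t\mathsf A}F_i\,dt+e^{-s\mathsf A}u_i.$$
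Apply (T5) to unit linear combinations of the $F_i$. It shows that the Jacobian of the vector of integrals has operator norm at most $e^{Ls}$. The squared derivatives of these integrals in direction $e$ therefore sum to at most $e^{2Ls}$.

By the Poincaré inequality, $\|\nabla e^{-s\mathsf A}u_i\|\le Ce^{-s/L}$. Hence
$$k^{-1}\sum_i\|(\nabla u_i)_{\rm n}\|^2\le2e^{2Ls}/k+Ce^{-2s/L}.$$
Let $k\to\infty$ and then $s\to\infty$. ∎

### S1.7 Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Take $g_1=\theta_1g$, $g_2=-\theta_2g$ and $W=\nabla u/a+o(1)$ in (S12). All normal components vanish in the limit, which gives (5). The last two squared norms in (5) have the common minimum $r\|\nabla u\|^2$, attained at $\theta=(\lambda/a,-\lambda)$. Their coefficients sum to $p_{\rm t}-c_{\rm t}$, and $c_{\rm t}/p_{\rm t}=(a_2-a^2)/a$. With (S4) and Theorem 4.2(i), this gives (6). ∎

**Theorem 5.2.** Let $G_1=\lambda g/(a\gamma)$ and $K=\alpha\Delta G_1$, and write $K^\dagger$ for $K$ evaluated at $(Z,\xi^\dagger)$. Then
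$$S^\dagger=F+\alpha\Delta G_1-H,\qquad H=\tfrac12(K-K^\dagger).$$
Given $Z$, the reflection preserves the law of $\xi$. So $\mathbb E[H\mid Z]=0$, the correction has mean zero, and Proposition 4.1 applies.

Put $V=\lambda\nabla g/a$, and regard $\alpha_\tau$ as a function of $\eta$. By (S4), (S5) and tangentiality,
$$\tfrac\vartheta2K=\alpha_\tau(\eta)\,V\cdot\xi+o(1)\quad\text{in }L^2.$$
Reflecting gives $\frac\vartheta2K^\dagger=-\alpha_\tau(e\cdot\xi^\dagger)\,V\cdot\xi+o(1)$. Since $\alpha_\tau$ is $\tau$-Lipschitz,
$$|\alpha_\tau(\eta)-\alpha_\tau(e\cdot\xi^\dagger)|\,|V\cdot\xi|\le2\tau(\hat g\cdot\xi)^2\,|V\cdot e|,$$
which tends to zero in $L^2$. Thus $\frac\vartheta2H=\alpha_\tau V\cdot\xi+o(1)$. By (3) and (S9),
$$\frac{\sigma^2}{4\mathcal F}=\frac{(a-a_2)+a_2}{\tau^2}\,\|\nabla u/a-V\|^2+o(1)=r\,p_{\rm t}\|\nabla u\|^2+o(1).$$
Comparison with Theorem 4.2(i) finishes the proof. ∎
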